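\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\mathbb{P}}
\newcommand{\To}{T_{\mathrm{out}}}
\newcommand{\sigin}{\sigma_{\mathrm{in}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hW}{\widehat{\mathcal{W}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

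\title{The Width Needed to Absorb Outliers in\\ Representation Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In representation multi-task learning, one can deal with contamination by widening the learned subspace until it holds the outlier directions along with the $r$ inlier directions. The spectral method RAS of Huang, Feng and Ying does this with an error bound that the outliers do not affect. Its width, however, can reach $r+\varepsilon T$ when a proportion $\varepsilon$ of the $T$ tasks is contaminated. We determine how far this width can be reduced when the outliers may depend on the inlier data. With $m$ inlier tasks, $n$ samples per task and $p\ge m$ covariates, the minimax squared error at width $r+w$ is of order
\[
1\wedge\frac{rp}{nm}\Big(1+\frac{\varepsilon T}{w+m/r}\Big)
\]
for $C\varepsilon r/(1-\varepsilon)\le w\le cp$. At a fixed contamination level, width $O(r)$ therefore loses a factor $r$, and for large $r$ the accuracy of RAS requires width linear in $T$. The lower bound uses linear hashing to build one Gaussian data set that has linearly many exact explanations with independent representations. A polynomial-time filtered version of RAS attains it. The same trade-off governs task heterogeneity, where the lower bound holds even for independent outliers. We also obtain the optimal error of transfer through a frozen representation with a least-squares head.
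\end{abstract}

\section{Introduction}

Multi-task learning (MTL) rests on the idea that related problems are cheaper to solve together than one at a time \citep{caruana,baxter}. In its linear representation form, the coefficient vectors of $T$ regression tasks in $\R^p$ lie near a common $r$-dimensional subspace. Once that subspace is known, a new task has $r$ parameters to fit instead of $p$ \citep{du,tjj}. The value of a learned subspace thus depends on how well it covers the true one, and on its dimension, which we call its \emph{width}.

Large collections of tasks contain outliers. If their proportion $\varepsilon$ is small compared with $1/r$, a subspace of width $r$ can still be estimated \citep{tgf}. To go beyond this regime, \citet{hfy} introduced the robust and adaptive spectral method (RAS). It keeps every singular direction of the single-task estimates that rises above the noise, whether it comes from inliers or from outliers. Suppose that the $m=(1-\varepsilon)T$ inlier tasks have $n$ samples each, have well-conditioned coefficients of unit order, and share their representation exactly. Then, for every $\varepsilon<1$, the output of RAS covers that representation up to a squared error of order
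\begin{equation}\label{eq:ras}
\frac rn+\frac{rp}{nm}.
\end{equation}
The outliers are paid for in width alone. The bound on the width is $k^\star=\min\{r+r_{\mathrm{out}},\,r+\varepsilon T,\,p,\,T\}$, where $r_{\mathrm{out}}$ is the approximate rank of the outliers.

A counting argument suggests that this is wasteful. It takes about $m/r$ tasks to support one direction of a representation. The outliers can therefore forge only about $\varepsilon r/(1-\varepsilon)$ directions, and without noise that many extra dimensions are enough. One might hope to keep \eqref{eq:ras} at width $O(r/(1-\varepsilon))$, however many tasks there are.

We show that this is impossible, and we find the trade-off that holds instead. At width $r+w$, the term $rp/(nm)$ is multiplied by
\begin{equation}\label{eq:phi}
\phi(w)=1+\frac{\varepsilon T}{w+m/r}.
\end{equation}
No estimator avoids this factor, and a polynomial-time estimator attains it as soon as $w$ exceeds a constant multiple of the counting bound. For fixed $\varepsilon$, the factor stays of order $r$ until $w$ reaches $T/r$. It then decays like $T/w$, and becomes constant only when $w\asymp T$. The same lower bound holds when $r_{\mathrm{out}}$ is only a constant multiple of $w$. Thus, in the regimes made precise in Section~\ref{sec:theory}, neither $\varepsilon T$ nor $r_{\mathrm{out}}$ can be removed from $k^\star$.

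\subsection{Related Literature}

Rates for learning a shared subspace without contamination are given by \citet{tjj}, \citet{niu} and \citet{cck}. \citet{tgf} allow similar representations and outlier tasks. Their lower bound for coefficient estimation covers $\varepsilon\lesssim1/r$, and its contamination term $\varepsilon r/\sqrt n$ does not involve $p$. More recent work treats contaminated multi-task risk minimization \citep{tla}, multi-task principal component analysis \citep{lw}, and federated representation learning with a minority of Byzantine clients \citep{toso}. The work closest to ours is \citet{hfy}, who prove upper bounds only.

Trading width for robustness goes back at least to \citet{scv}. For $\varepsilon\le1/3$ they find a subspace of width $15r$ under a rank-resilience condition, which requires large subsets of the inliers to retain the variation of the whole. List-decodable subspace recovery \citep{ry,bk} allows a majority of outliers, under distributional assumptions on the inliers. The task diversity condition used in MTL is weaker, since it lets a direction be carried by only $m/r$ tasks. Our lower bound exploits this.

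Several of our tools come from robust statistics. Planting disjoint decoy groups is the standard lower bound in list-decodable learning \citep{csv}, and it gives the counting bound above. \citet{canonne} correlate outliers with the inlier noise to separate adaptive from oblivious contamination in mean testing; see \citet{bv} for general limits on such separations. Our construction uses linear hashing \citep{cw} and a theorem of \citet{mss}. Our algorithm adapts the whitened spectral filter of \citet{dkklt}, and is related to the leverage-based outlier removal of \citet{dv}.

\subsection{Notations and Organization}

We write $\|\cdot\|$, $\op{\cdot}$ and $\fro{\cdot}$ for the Euclidean, operator and Frobenius norms, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The projector onto a subspace $\cW$ is $P_\cW$, and $e_1,\dots,e_p$ is the standard basis. We use $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$, $\wedge$ for minimum and $\vee$ for maximum. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants in our assumptions.

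Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:theory} states the lower and upper bounds, Section~\ref{sec:tl} applies them to transfer learning, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Problem Setup}

There are $T$ tasks, each with a design $X_t\in\R^{n\times p}$ and responses $y_t\in\R^n$. An unknown set $S\subseteq[T]$ of $m$ tasks are inliers, and the other $\To=\varepsilon T$ are outliers. The inlier tasks are independent and satisfy
\[
y_t=X_t\beta_t+\epsilon_t,\qquad t\in S,
\]
where $\epsilon_t$ is independent of $X_t$ and has i.i.d.\ centered entries of bounded sub-Gaussian norm.

The central representation is a matrix $\bar A\in\R^{p\times r}$ with orthonormal columns. For $t\in S$, let $\theta_t=\bar A^\top\beta_t$ and $\delta_t=\beta_t-\bar A\theta_t$, and collect these vectors as the columns of $\Theta$ and $D$. We measure heterogeneity by a bound $\eta\ge\op D$ and by $\nu=\max_{t\in S}\|\delta_t\|\le\eta$. We fix $\zeta\ge\max_{t\in S}\|\beta_t\|$. The following assumptions are those of \citet{hfy}, with diversity stated in the form that their proofs use.

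\begin{assumption}\label{as:x}
For $t\in S$, the rows of $X_t$ are i.i.d.\ and centered, with bounded sub-Gaussian norm and with covariance eigenvalues in $[c_{\min},c_{\max}]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:div}
$\sigma_r(\Theta)\ge\sqrt m\,\sigin$ for some $\sigin>0$.
\end{assumption}

\begin{assumption}\label{as:n}
$n\ge C(p+\log T)$ for a large enough $C$, and $\zeta^2\gtrsim(p+\log T)/n$.
\end{assumption}

The outlier data are unrestricted, and may depend on the inlier data. An \emph{instance} consists of $S$, $\bar A$, $(\beta_t)_{t\in S}$, and a joint law for all $T$ data sets under which the inliers follow the model. The guarantee of RAS for the learned subspace \citep[Proposition~7]{hfy} holds in this generality, because its proof is deterministic once the inlier noise is bounded.

An estimator returns a subspace $\cW\subseteq\R^p$. Its loss is the square of the quantity bounded in that proposition:
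\[
\cL(\cW)=\op{(I-P_\cW)\bar A}^2 .
\]
Two further quantities will be used throughout:
\[
K=\frac{m\sigin^2}{\zeta^2},\qquad q=\frac{\To}{K}.
\]
At least $K$ inliers must be deleted to erase a direction of $\Theta$, and the outliers can form $q$ groups of that size. In the well-conditioned case $\sigin\asymp\zeta/\sqrt r$, we have $K\asymp m/r$ and $q\asymp\varepsilon r/(1-\varepsilon)$.

\subsection{The Algorithm: Filtered RAS}

\begin{algorithm}[h]
\caption{Filtered RAS}\label{alg}
\KwIn{Data $\{X_t,y_t\}_{t=1}^T$, rank $r$, extra width $w\in\{0,1,\dots\}$, threshold $\Gamma>0$.}
\KwOut{A subspace $\hW$ of width at most $r+w$.}
\underline{Step 1:} (Single-task fits) For each $t$, let $b_t$ be a least-squares estimate from $(X_t,y_t)$, and set $u_t=1$.

\underline{Step 2:} (Thresholding) Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenvectors of $M=\sum_tu_tb_tb_t^\top$. Let $d=\#\{i:\lambda_i\ge\Gamma\}$. If $d\le r+w$, return $\hW=\mathrm{span}(v_1,\dots,v_d)$.

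\underline{Step 3:} (Filtering) Let $s_t=\sum_{i\le d}\langle v_i,b_t\rangle^2/\lambda_i$. Find $\bar s>0$ with $\sum_tu_t(s_t-\bar s)_+=(d-r)/4$, and put $\chi_t=(s_t-\bar s)_+$. Multiply each positive $u_t$ by $1-\chi_t/\max_{t':u_{t'}>0}\chi_{t'}$. Go to Step 2.
\end{algorithm}

Without the width limit, Steps 1 and 2 of Algorithm~\ref{alg} give the subspace of RAS with threshold $\tau=\sqrt{\Gamma/T}$. Step 3 runs only if that subspace is too wide. The level $\bar s$ exists and is unique because $\sum_tu_ts_t=d$. Each pass sets at least one more weight to zero, so Step 3 runs at most $T$ times.

\begin{remark}
The filter of \citet{dkklt} lowers each weight in proportion to the whole score. We use only the excess over $\bar s$. The reason is that we cannot afford to lose a constant fraction of the inliers: losing $K\le m/r$ of them may already erase a direction.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

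The lower bounds hold already for Gaussian, well-conditioned inliers.

\begin{definition}\label{def:class}
For $0\le\eta\le1$, let $\cP(\eta)$ be the set of instances, with given $(n,p,r,m,T)$, in which the inlier designs and noise have i.i.d.\ $N(0,1)$ entries and
\[
1\le\|\beta_t\|\le2\quad(t\in S),\qquad \sigma_r(\Theta)^2\ge\frac{m}{16r},\qquad \op D\le\eta .
\]
The minimax error $R(w)$ is the infimum of the numbers $\rho$ for which some estimator of width at most $r+w$ satisfies $\tP(\cL(\hW)\le\rho)\ge1/2$ on every instance in $\cP(\eta)$.
\end{definition}

On this class we take $\zeta=2$ and $\sigin^2=1/(16r)$, so that $K=m/(64r)$. The next lemma is the main construction of the paper.

\begin{lemma}\label{lem:hash}
Let $Q,H\ge2$ be powers of two, let $J\ge1$, and let $0<v\le(Q-1)/(2(J+H))$. There are maps $\pi_1,\dots,\pi_J:[H]\to[Q]$ and centered, jointly Gaussian real variables $(\mu_j)_{j\in[H]}$ and $(Y_{i,c})_{i\in[J],c\in[Q]}$ with the following properties.
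\begin{enumerate}
\item[(a)] The $\mu_j$ are i.i.d.\ $N(0,v)$.
\item[(b)] For every $j$, the $J$ variables $Y_{i,\pi_i(j)}-\mu_j$ are i.i.d.\ $N(0,1)$ and independent of $\mu_j$.
\item[(c)] All the $Y_{i,c}$ are fixed linear combinations of the same $J+H$ Gaussian variables.
\end{enumerate}
\end{lemma}

Think of $J$ slots with $Q$ candidates each. Scenario $j$ declares candidate $\pi_i(j)$ to be the inlier in slot $i$. By (b), every scenario is an exact description of the data. If the true scenario were revealed, its mean could be estimated with variance $1/J$. Yet there can be about $J$ scenarios whose means are independent and have variance about $Q/J$. With one copy of the lemma per coordinate, these means become nearly orthogonal vectors, and no narrow subspace is close to many of them.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le r\le m$ and $p\ge\max\{2r,800(w+2)\}$, and let Assumption~\ref{as:n} hold. Let $\hW$ be any estimator of width at most $r+w$, possibly randomized, and let $\phi$ be as in \eqref{eq:phi}.
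\begin{enumerate}
\item[(i)] There is an instance in $\cP(0)$ on which, with probability at least $3/4$,
\[
\cL(\hW)\ge c\Big[1\wedge\frac{rp}{nm}\,\phi(w)\Big]
\]
and the matrix $(b_t)_{t\notin S}$ is within $C\sqrt{(p+T)/n}$, in operator norm, of a matrix of rank at most $50(w+2)$.
\item[(ii)] Suppose that $m\le rp$ and $0<\eta\le1$. There is an instance in $\cP(\eta)$, in which all $T$ tasks are independent Gaussian linear regressions, such that with probability at least $3/4$,
\[
\cL(\hW)\ge c\Big[1\wedge\frac{r\eta^2}{m}\,\phi(w)\Big].
\]
\item[(iii)] Suppose that $24(w+2)\le\varepsilon r/(1-\varepsilon)$. There is an instance in $\cP(0)$ on which $\cL(\hW)\ge c$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\varepsilon\le0.9$. The second conclusion of (i) says that the outliers have approximate rank $r_{\mathrm{out}}\le50(w+2)$ at the noise level of RAS. By Weyl's inequality, RAS then attains \eqref{eq:ras} with at most $50(w+2)$ extra dimensions; compare \citet[Lemma~6]{hfy}. So reducing the extra width from $r_{\mathrm{out}}$ to a small constant multiple of $r_{\mathrm{out}}$ can already cost the whole factor $\phi(w)$.
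\end{remark}

We turn to the upper bound, which holds in the general model. Define
\[
\Gamma_w=\frac{p+m}{n}+\eta^2
+\frac1n\Big[\frac{\To\,p}{w+1}\wedge(\To+qp)\Big]
+\Big[\frac{\To\,\nu^2}{w+1}\wedge q\eta^2\Big].
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:x}--\ref{as:n} hold and let $C_0$ be a large enough constant. Suppose that $\Gamma\ge C_0\Gamma_w$, and that either $w+1\ge C_0q$ or $w\ge\To$. With probability at least $1-e^{-(p+\log m)}$ over the inlier data, for all values of the outlier data, Algorithm~\ref{alg} returns a subspace with
\[
\cL(\hW)\le\frac{16\,\Gamma}{m\sigin^2}.
\]
\end{theorem}

When $w\ge\To$, the filter never runs and $\Gamma_w\asymp(p+m)/n+\eta^2$. This recovers the guarantee of RAS, whose heterogeneity term comes from bounding $\op D$. The two bracketed terms in $\Gamma_w$ are the price of a smaller width, and neither depends on the rank of the outliers. Together, the two theorems give the minimax rate for every contamination proportion.

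\begin{corollary}\label{cor:minimax}
Let $2\le r\le m\le p$ and $p\ge\max\{2r,800(w+2)\}$, and let Assumption~\ref{as:n} hold. Uniformly in $\varepsilon\in[0,1)$ and $\eta\in[0,1]$,
\[
R(w)\asymp
\begin{cases}
1, & \text{if } w+2\le \dfrac{c\,\varepsilon r}{1-\varepsilon},\\[3mm]
1\wedge\dfrac rm\Big(\dfrac pn+\eta^2\Big)\Big(1+\dfrac{\varepsilon T}{w+m/r}\Big), & \text{if } w+1\ge\dfrac{C\varepsilon r}{1-\varepsilon}.
\end{cases}
\]
\end{corollary}

If $\varepsilon\le c/r$, the second case includes $w=0$, and contamination costs nothing in this rate. This is the regime of \citet{tgf}. The next result concerns a fixed contamination level and does not require $m\le p$. It identifies the width needed to come within a factor $\kappa$ of the RAS bound.

\begin{corollary}\label{cor:width}
Let $0.1\le\varepsilon\le0.9$, $2\le r\le m$ and $p\ge2r$, and let Assumption~\ref{as:n} hold. Let $\rho_{\mathrm{RAS}}=r(p+T)/(nT)$, which is the order of \eqref{eq:ras}, and let $\kappa\ge1$. The following hold on $\cP(0)$.
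\begin{enumerate}
\item[(i)] If $rp/(p+T)\ge C\kappa$ and $\kappa\rho_{\mathrm{RAS}}\le c$, then $R(w)\le\kappa\rho_{\mathrm{RAS}}$ implies $w+2\gtrsim(p\wedge T)/\kappa$.
\item[(ii)] If $rp/(p+T)\le\kappa$, then $R(w)\lesssim\kappa\rho_{\mathrm{RAS}}$ for some $w\asymp r$.
\end{enumerate}
\end{corollary}

For large $r$ there are thus two regimes. When $T\ll rp$, the worst-case width $k^\star\asymp p\wedge T$ of RAS is necessary for its accuracy, whatever the computational budget. When $T\gtrsim rp$, filtering reduces the width to $O(r)$ with no loss in rate.

\section{Applications in Transfer Learning}\label{sec:tl}

Consider a target task with $n_0\ge2p+2$ fresh samples, standard Gaussian design and noise, and a coefficient $\beta_0$ in the column space of $\bar A$. Given a subspace $\cW$ learned from the source tasks, let $\widehat\beta_\cW$ be the least-squares fit of the target within $\cW$. This is the first step of RAS-Transfer \citep[Algorithm~2]{hfy}. Define the transfer risk of $\cW$ by
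\[
\cT(\cW)=\sup_{\beta_0\in\mathrm{col}(\bar A),\ \|\beta_0\|\le1}\E\|\widehat\beta_\cW-\beta_0\|^2,
\]
where the expectation is over the target data. A wider subspace has less bias and more variance. Our bounds determine the best balance.

\begin{proposition}\label{prop:tl}
Let $0.1\le\varepsilon\le0.9$, $2\le r\le m$ and $p\ge\max\{2r,3200\}$, and let Assumption~\ref{as:n} hold. Put
\[
\psi=\frac p{n_0}\wedge\bigg\{\frac r{n_0}+\frac{rp}{nT}+\bigg[\frac{r^2p}{nT}\wedge\sqrt{\frac{rp}{nn_0}}\bigg]\bigg\}.
\]
\begin{enumerate}
\item[(i)] For every estimator $\hW$ based on the source data, even one of data-dependent width, there is an instance in $\cP(0)$ on which $\cT(\hW)\gtrsim\psi$ with probability at least $3/4$.
\item[(ii)] Either $\R^p$ or the output of Algorithm~\ref{alg}, with suitable $w$ and $\Gamma$, satisfies $\cT(\hW)\lesssim\psi+r/n$ with probability at least $1-e^{-p}$ on every instance in $\cP(0)$.
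\end{enumerate}
\end{proposition}

The bounds match if $T\lesssim rp$ and $n_0\lesssim n$, and also for every $n_0$ if $T\lesssim p$. For example, let $T\asymp p$ and $n_0\asymp n$. The optimal transfer risk is then
\[
\frac{r^2\wedge\sqrt{rp}}{n}.
\]
If the inliers were known, the risk would be of order $r/n$. The bound of \citet[Proposition~11]{hfy} for outliers of general rank gives the single-task rate $p/n$.

\section{Discussion}\label{sec:disc}

Absorbing every outlier direction looks like a crude way to obtain robustness. Our results show that, under task diversity alone, it is needed up to a constant factor for the accuracy that RAS achieves, in the regime of Corollary~\ref{cor:width}(i). A narrower representation can be computed in polynomial time, and its cost is the factor $\phi(w)$.

The results have three limits. First, when $m>p$ and $\eta=0$, our upper and lower bounds differ by an additive term of order at most $r/(n(1-\varepsilon))$. For fixed $\varepsilon$ this is the first term of \eqref{eq:ras}, and we do not claim that it is optimal. Second, Theorem~\ref{thm:lower}(i) uses outliers that depend on the inlier noise. For independent outliers we prove the factor $\phi(w)$ only for the heterogeneity term. Third, the lower bounds concern a single linear representation. They do not apply to methods that keep a list of subspaces and let each task choose among them.

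\appendix
\numberwithin{equation}{section}

\section{Proof of Results in Sections \ref{sec:theory} and \ref{sec:tl}}

\subsection{Proof of Lemma \ref{lem:hash}}

\begin{proof}
Identify $[H]$ and $[Q]$ with vector spaces over $\mathbb F_2$. Let $\pi_1,\dots,\pi_J$ be independent uniformly random linear maps between them. For $x\ne0$, put
\[
f_i(x)=\frac{Q\,\mathbf 1\{\pi_i(x)=0\}-1}{Q-1},
\]
and regard $f_i$ as a vector in $\R^{H-1}$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so their images under $\pi_i$ are independent and uniform. Hence $\E f_if_i^\top=I/(Q-1)$.

Apply Lemma~\ref{lem:mss} to the vectors $\sqrt{(Q-1)/J}\,f_i$, with $a=H/J$. It gives a realization of the maps for which $F=(f_1,\dots,f_J)$ satisfies
\[
\op F^2\le\frac{(\sqrt J+\sqrt H)^2}{Q-1}\le\frac{2(J+H)}{Q-1}\le\frac1v .
\]
Fix this realization. Then $I_J-vF^\top F$ is positive semidefinite. Draw the $\mu_j$ i.i.d.\ from $N(0,v)$, draw $V\sim N(0,I_J-vF^\top F)$ independently, and define
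\[
Y_{i,c}=V_i+\sum_{j'}\frac{Q\,\mathbf 1\{\pi_i(j')=c\}-1}{Q-1}\,\mu_{j'} .
\]
Properties (a) and (c) hold by construction.

For (b), write $j'=j+x$. By linearity, $\pi_i(j')=\pi_i(j)$ exactly when $\pi_i(x)=0$. Therefore
\[
Y_{i,\pi_i(j)}-\mu_j=V_i+\sum_{x\ne0}f_i(x)\,\mu_{j+x}.
\]
The right side involves only $V$ and the $\mu_{j'}$ with $j'\ne j$, so it is independent of $\mu_j$. As a vector indexed by $i$, it has covariance $(I_J-vF^\top F)+vF^\top F=I_J$, for every $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $p'=p-r\ge p/2$, and identify $\R^{p'}$ with the span of $e_{r+1},\dots,e_p$. Let $K_0=\lfloor m/r\rfloor\ge m/(2r)$. Let $H$ be the smallest power of two with $H\ge12(w+2)$. Then $H<24(w+2)\le p'/16$ and $p'\ge800$.

\medskip\noindent\emph{Step 1: Gaussian families with $H$ explanations.}
A \emph{$(\sigma,\omega)$-family} consists of the following. There is an index set $\cI$ with subsets $I_1,\dots,I_H$ of a common size $K_1\in[K_0/2,K_0]$, and $|\cI|\le K_1+\To$. There are centered, jointly Gaussian vectors $\bar\mu$, $g_1,\dots,g_H$ and $(Y_t)_{t\in\cI}$ in $\R^{p'}$. With $\mu_j=\bar\mu+g_j$, they satisfy:
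\begin{enumerate}
\item[(F1)] The $g_j$ are i.i.d.\ $N(0,\omega I)$, and $\bar\mu$ is either zero or $N(0,\omega I)$.
\item[(F2)] For each $j$, the vectors $Y_t-\mu_j$, $t\in I_j$, are i.i.d.\ $N(0,\sigma^2I)$ and independent of $\mu_j$.
\item[(F3)] The matrix $(Y_t)_{t\in\cI}$ equals a matrix of rank at most $2H$ plus $\sigma\Xi B$, where $\Xi$ is a $p'\times|\cI|$ standard Gaussian matrix and $B$ is deterministic with $\op B\le1$.
\end{enumerate}
We construct such a family in each of three cases.

\smallskip
\emph{Case A: $\To\ge K_0$ and $\omega\le\sigma^2\To/(12K_0(H\vee K_0))$.}
Let $Q\ge2$ be the largest power of two with $(Q-1)K_0\le\To$. Then $3(Q-1)\ge2Q-1>\To/K_0$. Put $J=H\wedge K_0$, $L=\lfloor K_0/J\rfloor$ and $K_1=JL$. Since $(J+H)L\le2(H\vee K_0)$, the value $v=L\omega/\sigma^2$ is allowed in Lemma~\ref{lem:hash}.

Take $p'$ independent copies of the variables in that lemma, with the same maps, and multiply them by $\sigma/\sqrt L$. This gives vectors $\mu_j=g_j$ and $Y_{i,c}$ in $\R^{p'}$; set $\bar\mu=0$. Let $\cI=[J]\times[Q]\times[L]$ and $I_j=\{(i,\pi_i(j),l):i\in[J],l\in[L]\}$. With fresh i.i.d.\ vectors $\gamma_{i,c,l}\sim N(0,\sigma^2I)$, define
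\[
Y_{(i,c,l)}=Y_{i,c}+\gamma_{i,c,l}-\frac1L\sum_{l'}\gamma_{i,c,l'} .
\]
For fixed $j$ and $i$, each coordinate of the $L$ vectors $Y_{(i,\pi_i(j),l)}-\mu_j$ has covariance
\[
\frac{\sigma^2}{L}\mathbf 1\mathbf 1^\top+\sigma^2\Big(I_L-\frac1L\mathbf 1\mathbf 1^\top\Big)=\sigma^2I_L .
\]
Together with Lemma~\ref{lem:hash}(b), this gives (F2). Lemma~\ref{lem:hash}(c) gives (F3), with $B$ the projector that centers each block of $L$ columns. Finally, $|\cI|=QK_1\le K_1+\To$.

\smallskip
\emph{Case B: $\omega\le\sigma^2/(2K_0)$.}
Let $I_j=\cI=[K_0]$ for all $j$, and let $\bar\mu,g_1,\dots,g_H$ be i.i.d.\ $N(0,\omega I)$. Put $Y_t=2\bar\mu+V_t$, where $(V_t)_t=\sigma\Xi B$ with an independent $\Xi$ and $B=(I-2\omega\sigma^{-2}\mathbf 1\mathbf 1^\top)^{1/2}$. Then $Y_t-\mu_j=(\bar\mu-g_j)+V_t$. The vector $\bar\mu-g_j$ is $N(0,2\omega I)$ and is independent of $\bar\mu+g_j$. This gives (F2), and (F3) is immediate.

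\smallskip
\emph{Case C: $HK_0\le\To$, with any $\omega$.}
Take $\cI$ to be the union of disjoint sets $I_j$ of size $K_0$, and let $\bar\mu=0$. For $t\in I_j$, let $Y_t$ be $g_j$ plus independent $N(0,\sigma^2I)$ noise.

\smallskip
For parts (i) and (ii), take the largest $\omega\le1/(36p')$ allowed by Case A or Case B. We have $H\vee K_0\le48(w+m/r)$, and $\phi(w)\le2$ when $\To<K_0$. Hence
\begin{equation}\label{eq:omega}
\omega p'\gtrsim1\wedge\frac{\sigma^2rp}{m}\,\phi(w).
\end{equation}
For part (iii), Case C applies and we take $\omega=1/(36p')$.

\medskip\noindent\emph{Step 2: a narrow subspace is close to few scenarios.}
Put $\Delta=\frac12\sqrt{\omega p'}\le1/12$. Let $\cE_1$ be the event that all singular values of $(g_1,\dots,g_H)$ lie in $[\Delta,3\Delta]$ and that $\|\bar\mu\|\le3\Delta$. By Lemma~\ref{lem:gauss}, $\tP(\cE_1)\ge1-4e^{-p'/32}\ge0.99$. On $\cE_1$, every $\|\mu_j\|\le1/2$.

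Let $a_j=e_1+\mu_j$ and $\bar A_j=(a_j/\|a_j\|,e_2,\dots,e_r)$. Write $\cL_j$ for the loss with respect to $\bar A_j$. We claim that on $\cE_1$, every $\cW$ of dimension at most $r+w$ satisfies
\begin{equation}\label{eq:few}
\#\{j:\cL_j(\cW)\le\Delta^2/16\}\le H/10 .
\end{equation}
Let $\cJ$ be the set in \eqref{eq:few}, and assume it is nonempty. Let $\mathcal V=\mathrm{span}(g_j:j\in\cJ)$ and
\[
\mathcal U=\big(\mathcal V\oplus\mathrm{span}(e_2,\dots,e_r)\big)\cap\cW^\perp\cap\bar\mu^\perp .
\]
Then $\dim\mathcal U\ge|\cJ|-w-2$. Take a unit vector $u\in\mathcal U$. Because $u\perp\cW$, we have $\|\bar A_j^\top u\|\le\Delta/4$ for $j\in\cJ$. So the component of $u$ in $\mathrm{span}(e_2,\dots,e_r)$ has norm at most $\Delta/4$, and $\|P_{\mathcal V}u\|^2\ge3/4$. Since $u$ is orthogonal to $e_1$ and $\bar\mu$,
\[
\sum_{j\in\cJ}\langle u,a_j\rangle^2=\sum_{j\in\cJ}\langle P_{\mathcal V}u,g_j\rangle^2\ge\tfrac34\Delta^2 .
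\]
Sum this over an orthonormal basis of $\mathcal U\subseteq\cW^\perp$, and use $\|a_j\|^2\le2$:
\[
\tfrac34\Delta^2(|\cJ|-w-2)\le\sum_{j\in\cJ}\|(I-P_\cW)a_j\|^2\le\tfrac18\Delta^2|\cJ| .
\]
Thus $|\cJ|\le\frac65(w+2)\le H/10$, which proves \eqref{eq:few}.

\medskip\noindent\emph{Step 3: the tasks common to all scenarios.}
We use one task for each $t\in\cI$. We add $m-K_1$ independent Gaussian regression tasks with coefficients in $\{e_2,\dots,e_r\}$, using each of these vectors at least $K_0$ times. They are inliers in every scenario. The remaining $K_1+\To-|\cI|\ge0$ tasks are independent Gaussian regressions with coefficient $e_2$, and are outliers in every scenario. In scenario $j$, the inliers within $\cI$ are the tasks in $I_j$, and the representation is $\bar A_j$.

Suppose that $\|\mu_j\|\le1/2$, and that each $t\in I_j$ has a coefficient with $\beta_t-a_j\in\R^{p'}$ and $\|\beta_t-a_j\|\le1/2$. Then $1\le\|\beta_t\|\le2$. Moreover, $\theta_t$ has first coordinate at least $1/2$ and all other coordinates zero. So $\Theta\Theta^\top$ is diagonal, with entries at least $K_1/4\ge m/(16r)$. The norm and diversity conditions of Definition~\ref{def:class} therefore hold.

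\medskip\noindent\emph{Step 4: proof of (i) and (iii).}
Take $\sigma^2=1/(4n)$, and let $\Pi$ be the projector onto $\R^{p'}$. For $t\in\cI$, draw a standard Gaussian design $X_t$ and a vector $\gamma_t\sim N(0,I_n)$, independently of everything else. If $\op{X_t}\le2\sqrt n$, set
\begin{equation}\label{eq:resp}
y_t=X_t(e_1+Y_t)+(I_n-\sigma^2X_t\Pi X_t^\top)^{1/2}\gamma_t .
\end{equation}
Otherwise, in scenario $j$, set $y_t=X_ta_j+\gamma_t$.

Fix $j$, and condition on $\mu_j$ and on the designs. By (F2), the errors $y_t-X_ta_j$, $t\in I_j$, are independent $N(0,I_n)$ vectors in either case. Hence, given $\mu_j$, the inliers of scenario $j$ follow the Gaussian regression model exactly, with $\beta_t=a_j$ on $I_j$ and $D=0$. By Step 3, the conditional law of the data given $\mu_j$ is an instance in $\cP(0)$ whenever $\|\mu_j\|\le1/2$.

Let $\cE_2$ be the event that all $T$ designs have their singular values in $[\sqrt n/2,2\sqrt n]$. By Lemma~\ref{lem:gauss} and Assumption~\ref{as:n}, $\tP(\cE_2)\ge1-2Te^{-n/32}\ge0.99$. On $\cE_2$, formula \eqref{eq:resp} is used for every $t\in\cI$, so the data are identical in all $H$ scenarios. The output $\hW$ is then identical too, if we use the same internal randomness in each.

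On $\cE_2$, each $b_t$ equals $e_1+Y_t$ (for $t\in\cI$) or its fixed coefficient (for $t\notin\cI$), plus an error. Given the designs, these errors are independent centered Gaussian vectors with covariance at most $(X_t^\top X_t)^{-1}\preceq4I/n$. A union bound over $1/4$-nets of the unit spheres of $\R^p$ and $\R^T$ bounds the operator norm of their matrix by $C\sqrt{(p+T)/n}$. Lemma~\ref{lem:gauss} gives the same bound for $\sigma\Xi B$. For large $C$, both bounds hold on an event $\cE_3\subseteq\cE_2$ of probability at least $0.98$. On $\cE_3$, property (F3) shows that in every scenario $(b_t)_{t\notin S}$ is within $2C\sqrt{(p+T)/n}$ of a matrix of rank at most $2H+2\le50(w+2)$.

Let $\cE=\cE_1\cap\cE_3$. By \eqref{eq:few},
\[
\frac1H\sum_{j}\tP\big(\cE\cap\{\cL_j(\hW)>\Delta^2/16\}\big)\ge0.9\,\tP(\cE)>\frac34 .
\]
Choose $j$ for which this probability exceeds $3/4$. Since $\cE$ implies $\|\mu_j\|\le1/2$, the conditional probability exceeds $3/4$ for some value of $\mu_j$ of norm at most $1/2$. That value defines the required instance. As $\Delta^2/16=\omega p'/64$, part (i) follows from \eqref{eq:omega}, and part (iii) follows from $\omega p'=1/36$.

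\medskip\noindent\emph{Step 5: proof of (ii).}
Take $\sigma=\eta/(8\sqrt{p'})$. Here $K_1\le m/r\le2p'$. By (F2) and Lemma~\ref{lem:gauss}, with probability at least $1-2He^{-p'}$,
\[
\max_j\op{(Y_t-\mu_j)_{t\in I_j}}\le4\sigma\sqrt{p'}=\eta/2 .
\]
Fix a realization of the family for which this holds and $\cE_1$ occurs. Let each $t\in\cI$ be an independent Gaussian regression task with coefficient $\beta_t=e_1+Y_t$.

In scenario $j$, the nonzero columns of $D$ are $(I-\bar A_j\bar A_j^\top)(Y_t-\mu_j)$ for $t\in I_j$, so $\op D\le\eta$. By Step 3, all $H$ scenarios are instances in $\cP(\eta)$, and the data have the same law in each. By \eqref{eq:few}, one of them has $\tP(\cL_j(\hW)>\omega p'/64)\ge0.9$. The claim follows from \eqref{eq:omega}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}; the rest of the argument is deterministic. Put $\Lambda=m\sigin^2=K\zeta^2$. Since $\cL\le1$, we may assume that $\Gamma\le\Lambda/16$.

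For $t\in S$, let $z_t=b_t-\beta_t$ and $\xi_t=z_t+\delta_t$. With $B_S=(b_t)_{t\in S}$ and $N=(\xi_t)_{t\in S}$, we have $B_S=\bar A\Theta+N$. Lemma~\ref{lem:noise}(a), Assumption~\ref{as:n} and $\Gamma\ge C_0\Gamma_w$ give
\begin{equation}\label{eq:N}
\op N^2\le\Gamma/2,\qquad\max_{t\in S}\|\xi_t\|\lesssim\zeta .
\end{equation}

\medskip\noindent\emph{Step 1: an invariant, and why it suffices.}
We will show that the weights always satisfy
\begin{equation}\label{eq:inv}
\sum_{t\in S}(1-u_t)\le\frac1{4(1+q)}\sum_{t\in[T]}(1-u_t).
\end{equation}
The outliers can lose total weight at most $\To$. So \eqref{eq:inv} implies $\sum_{t\in S}(1-u_t)\le\To/(3(1+q))\le K/3$. With $U=\mathrm{diag}(u_t)_{t\in S}$, and using $\|\theta_t\|\le\zeta$, we get
\begin{equation}\label{eq:div}
\Theta U\Theta^\top\succeq(\Lambda-K\zeta^2/3)I_r\succeq(\Lambda/2)I_r .
\end{equation}
When the algorithm stops, $\op{(I-P_{\hW})B_SU^{1/2}}\le\sqrt\Gamma$, because $B_SUB_S^\top\preceq M$. Hence
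\[
\op{(I-P_{\hW})\bar A}\sqrt{\Lambda/2}\le\op{(I-P_{\hW})(B_S-N)U^{1/2}}\le2\sqrt\Gamma ,
\]
which proves the theorem.

The invariant holds at the start. If $w\ge\To$, Weyl's inequality and \eqref{eq:N} give $d\le r+\To$, so the algorithm stops at once. Assume now that $w+1\ge C_0q$. Consider a filtering pass before which \eqref{eq:inv} holds, and put $j=d-r\ge w+1$. Task $t$ loses weight proportional to $u_t\chi_t$, and $\sum_tu_t\chi_t=j/4$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\sum_{t\in S}\chi_t\le\frac{j}{16(1+q)} .
\end{equation}

\medskip\noindent\emph{Step 2: the level $\bar s$ is high.}
Let $G=\sum_{i\le d}\lambda_i^{-1/2}v_iv_i^\top$. Then $s_t=\|Gb_t\|^2$ and $\op G\le\Gamma^{-1/2}$, and $GMG$ is a projector of rank $d$. So $GB_SU^{1/2}$ has rank at most $d$ and operator norm at most one. It differs from a matrix of rank at most $r$ by $GNU^{1/2}$, whose squared operator norm is at most $1/2$. Therefore
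\[
\sum_{t\in S}u_ts_t=\fro{GB_SU^{1/2}}^2\le r+j/2,\qquad\text{and so}\qquad\sum_{t\notin S}u_ts_t\ge j/2 .
\]
In particular $\To\ge1$, and $\sum_{t\notin S}u_t(s_t-j/(4\To))_+\ge j/4$. It follows that $\bar s\ge j/(4\To)$.

\medskip\noindent\emph{Step 3: the inlier scores.}
We have $\op{G\bar A\Theta U^{1/2}}=\op{G(B_S-N)U^{1/2}}\le2$. By \eqref{eq:div}, $\op{G\bar A}^2\le8/\Lambda$, and hence $\|G\bar A\theta_t\|^2\le8/K$.

By \eqref{eq:N} and \eqref{eq:div}, we also have $\lambda_r\ge(\sqrt{\Lambda/2}-\sqrt{\Lambda/32})^2\ge\Lambda/4$. Let $P$ be the projector onto $\mathrm{span}(v_{r+1},\dots,v_d)$, which has rank $j$. Then $\|G\xi_t\|^2\le4\|\xi_t\|^2/\Lambda+\|P\xi_t\|^2/\Gamma$. Combining these bounds, for $t\in S$,
\[
s_t\le\frac CK+\frac{2\|P\xi_t\|^2}{\Gamma}\le\frac{j}{8\To}+\frac{4\|Pz_t\|^2+4\|P\delta_t\|^2}{\Gamma}.
\]
The last step uses $j\ge C_0\To/K$ with $C_0\ge8C$. Put $x=j\Gamma/(64\To)$. By Step 2,
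\[
\sum_{t\in S}\chi_t\le\frac4\Gamma(\Sigma_z+\Sigma_\delta),\qquad
\Sigma_z=\sum_{t\in S}(\|Pz_t\|^2-x)_+,\qquad
\Sigma_\delta=\sum_{t\in S}(\|P\delta_t\|^2-x)_+ .
\]
So \eqref{eq:goal} holds if $\Sigma_z$ and $\Sigma_\delta$ are both at most $\Sigma_*=j\Gamma/(128(1+q))$. Since $1+q\le2j$, we have $\Sigma_*\ge\Gamma/256$.

\medskip\noindent\emph{Step 4: the two sums.}
We argue according to which term attains each minimum in $\Gamma_w$. Throughout, $C_0$ is large compared with the constant $C_1$ of Lemma~\ref{lem:noise}.
\begin{itemize}
\item If $\Gamma\ge C_0\To p/(n(w+1))$, then $x\ge C_1p/n$. Lemma~\ref{lem:noise}(b) gives $\Sigma_z\le C_1(p+m)/n\le\Gamma/256\le\Sigma_*$.
\item Otherwise $\Gamma\ge C_0((1+q)p+m+\To)/n$, so $x\ge C_1j/n$. Lemma~\ref{lem:noise}(c) gives $\Sigma_z\le C_1jp/n+C_1m/n$, and each term is at most $\Sigma_*/2$.
\item If $\Gamma\ge C_0\To\nu^2/(w+1)$, then $x\ge\nu^2$ and $\Sigma_\delta=0$.
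\item Otherwise $\Gamma\ge C_0(1+q)\eta^2$, and $\Sigma_\delta\le\fro{PD}^2\le j\eta^2\le\Sigma_*$.
\end{itemize}
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:minimax} and \ref{cor:width}}

\begin{proof}
On $\cP(\eta)$ we have $K\asymp m/r$ and $\nu\le\eta$. Also, $\To/(w+1)\wedge q\asymp\To/(w+m/r)$. So $\Gamma_w\lesssim T/n+(p/n+\eta^2)\phi(w)$. Theorem~\ref{thm:upper} then gives, for $w+1\ge C\varepsilon r/(1-\varepsilon)$,
\begin{equation}\label{eq:simple}
R(w)\lesssim\frac{r}{n(1-\varepsilon)}+\frac rm\Big(\frac pn+\eta^2\Big)\phi(w).
\end{equation}
If $m\le p$, then $\To=qK\le qp$. In that case the term $T/n$ can be dropped from the bound on $\Gamma_w$, and the first term can be dropped from \eqref{eq:simple}. Since $R(w)\le1$, this proves the upper bounds in Corollary~\ref{cor:minimax}. The lower bounds follow from Theorem~\ref{thm:lower}, because $\cP(0)\subseteq\cP(\eta)$.

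For Corollary~\ref{cor:width}(i), we may assume that $p\ge800(w+2)$, as otherwise the conclusion holds. Let $c_0$ be the constant in Theorem~\ref{thm:lower}(i), and take $c<c_0$. That theorem and $\To/m\ge1/9$ give
\[
\frac{c_0\,rp}{9n(w+m/r)}\le\kappa\rho_{\mathrm{RAS}},\qquad\text{that is,}\qquad w+\frac mr\ge\frac{c_0\,pT}{9\kappa(p+T)} .
\]
By hypothesis, $m/r\le pT/(C\kappa(p+T))$. For $C\ge18/c_0$ we obtain $w\ge c_0(p\wedge T)/(36\kappa)$.

For part (ii), apply \eqref{eq:simple} with $w\asymp r$ and $\phi(w)\lesssim r$. This gives $R(w)\lesssim r(T+rp)/(nT)\lesssim\kappa\rho_{\mathrm{RAS}}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tl}}

\begin{proof}
Let $k=\dim\cW$ and $\ell=\|(I-P_\cW)\beta_0\|^2\le1$. The covariates orthogonal to $\cW$ are independent of those in $\cW$, so they act as extra Gaussian noise of variance $\ell$. The formula for the mean of an inverse Wishart matrix gives $\E\|\widehat\beta_\cW-\beta_0\|^2=\ell+(1+\ell)k/(n_0-k-1)$. Hence
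\begin{equation}\label{eq:T}
\cT(\cW)\asymp\cL(\cW)+k/n_0 .
\end{equation}

(i) If $k<r$, then $\cL(\cW)=1$. So $\cT(\cW)\gtrsim r/n_0$ for every $\cW$. Let $\psi'$ be defined as $\psi$, but without the term $r/n_0$. It remains to prove the lower bound $\psi'$. Take $w=\lfloor n_0\psi'/1600\rfloor$, which satisfies $800(w+2)\le p$.

When $\dim\hW>r+w$, \eqref{eq:T} gives $\cT(\hW)\gtrsim\psi'$. Replace $\hW$ by $\{0\}$ on that event, and apply Theorem~\ref{thm:lower}(i) to the modified estimator. On some instance, with probability at least $3/4$, either $\dim\hW>r+w$ or
\[
\cL(\hW)\gtrsim1\wedge\bigg\{\frac{rp}{nT}+\bigg[\frac{r^2p}{nT}\wedge\frac{rp}{nn_0\psi'}\bigg]\bigg\}.
\]
Note that $\psi'\le1$. If $\psi'\le2rp/(nT)$, the right side is at least $\psi'/2$. Otherwise $\psi'\le2r^2p/(nT)$ and $\psi'^2\le4rp/(nn_0)$, so the right side is at least $\psi'/4$.

(ii) The choice $\R^p$ has risk of order $p/n_0$. For $w\ge Cr$, Theorem~\ref{thm:upper} with $\Gamma=C_0\Gamma_w$, together with \eqref{eq:T}, gives
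\[
\cT(\hW)\lesssim\frac{r+w}{n_0}+\frac rn+\frac{rp}{nT}+\Big[\frac{r^2p}{nT}\wedge\frac{rp}{nw}\Big].
\]
Take whichever of $\R^p$, $w=\lceil Cr\rceil$ and $w=\lceil Cr+\sqrt{rpn_0/n}\,\rceil$ has the smallest bound.
\end{proof}

\section{Supplementary Lemmas}

\begin{lemma}[{\citealp[Theorem~1.4]{mss}}]\label{lem:mss}
Let $a>0$, and let $x_1,\dots,x_J$ be independent, finitely supported random vectors with $\sum_i\E x_ix_i^\top=I$ and $\E\|x_i\|^2\le a$ for all $i$. Then $\op{\sum_ix_ix_i^\top}\le(1+\sqrt a)^2$ with positive probability.
\end{lemma}

\begin{lemma}[{\citealp[Corollary~5.35]{ver}}]\label{lem:gauss}
Let $\Xi$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. With probability at least $1-2e^{-s^2/2}$, all its singular values lie in $[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s]$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let Assumptions~\ref{as:x} and~\ref{as:n} hold, and let $Z$ have columns $z_t=b_t-\beta_t$, $t\in S$. There is a constant $C_1$ such that, with probability at least $1-e^{-(p+\log m)}$, all of the following hold.
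\begin{enumerate}
\item[(a)] $\op Z^2\le C_1(p+m)/n$ and $\max_{t\in S}\|z_t\|^2\le C_1(p+\log m)/n$.
\item[(b)] $\sum_{t\in S}(\|z_t\|^2-C_1p/n)_+\le C_1(p+m)/n$.
\item[(c)] $\sum_{t\in S}(\|Pz_t\|^2-C_1j/n)_+\le C_1(jp+m)/n$ for every $j\ge1$ and every orthogonal projector $P$ of rank $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\ge Cp$, a design satisfying Assumption~\ref{as:x} has $X_t^\top X_t\succeq cnI$ with probability at least $1-2e^{-cn}$ \citep[Theorem~5.39]{ver}. By Assumption~\ref{as:n}, this holds for all $t\in S$ outside an event of probability $\frac12e^{-(p+\log m)}$. Condition on such designs. Since $z_t=(X_t^\top X_t)^{-1}X_t^\top\epsilon_t$, the variable $\langle E,Z\rangle$ is sub-Gaussian with variance proxy $C\fro E^2/n$ for every fixed matrix $E$.

Fix a nonempty $S'\subseteq S$, and let $Z_{S'}$ be the corresponding submatrix. A $1/2$-net of the unit sphere in dimension $p|S'|$ shows that, with probability at least $1-e^{-s}$,
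\begin{equation}\label{eq:b1}
\fro{Z_{S'}}^2\le C(p|S'|+s)/n .
\end{equation}

Next, let $\Omega$ be the supremum of $\langle E,Z_{S'}\rangle$ over matrices $E$ of rank at most $j$ with $\fro E=1$. Then $\fro{PZ_{S'}}\le\Omega$ for every projector $P$ of rank $j$. This set of matrices contains a $1/4$-net, in Frobenius norm, of size at most $36^{(p+|S'|+1)j}$ \citep[Lemma~3.1]{cp}. The difference between $E$ and a nearest net point has rank at most $2j$. It splits into two matrices of rank at most $j$ whose Frobenius norms sum to at most $\sqrt2/4$. So $\Omega$ is at most twice the maximum over the net. With probability at least $1-e^{-s}$, we therefore have
\begin{equation}\label{eq:b2}
\sup_{\mathrm{rank}\,P=j}\fro{PZ_{S'}}^2\le C\big(j(p+|S'|)+s\big)/n .
\end{equation}

Take $s=10(p+m)$ in \eqref{eq:b1} and \eqref{eq:b2}, with a union bound over all $S'$ and all $j\le p$. Also apply \eqref{eq:b1} to each singleton, with $s=10(p+\log m)$. The total failure probability of these bounds is less than $\frac12e^{-(p+\log m)}$.

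Part (a) follows from \eqref{eq:b2} with $j=1$ and $S'=S$, and from the singleton bounds. For (b) and (c), let $S'$ be the set of tasks whose summand is positive, and apply \eqref{eq:b1} and \eqref{eq:b2} respectively.
\end{proof}

\end{document}
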